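# Feasible hanging types of LED trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A LED (Leaves of Equal Depth) tree is a rooted Euclidean tree with straight edges in which all paths from the root to the leaves are equally long. In this paper, we ask which hierarchies can be realized by such a tree when the leaves are prescribed in $\mathbb R^n$, $n\ge2$. Although the set of realizations is non-convex, we show that it is non-empty exactly when an explicit second-order cone system is solvable. We then determine its homotopy groups up to degree $n-2$. In particular, a non-empty set of realizations is always connected for $n\ge3$, and in the plane it has $2^k$ components, where $k$ can be read from the same system. The range of degrees is optimal, and beyond it arbitrary torsion occurs in homology. Finally, all hierarchies are realizable if and only if the leaves lie on a sphere, and then all the sets of realizations are contractible. This case covers the linguistic data for which LED trees were introduced.

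## 1 Introducing feasible hanging types

LED trees were defined by Sarkociová Remešíková, Sarkoci and Trnovská [1]. As they do, we start from a rooted tree in which every vertex has two children or none. We will use the following terms.

- A vertex without children is a *leaf*, and the other vertices are *inner*. The root is denoted by $r$ and the number of leaves by $n_l$, so there are $n_l-1$ inner vertices.
- A *cherry* is a non-root vertex whose two children are leaves.
- A *hanging type* $\mathcal H$ is a tree together with a position $p_\ell\in\mathbb R^n$ for each leaf $\ell$.
- A *placement* assigns a point $c_v\in\mathbb R^n$ to each inner vertex $v$. For a leaf, we put $c_\ell=p_\ell$. The edges are drawn as line segments, which may cross or have zero length.

**Convention 1.1.** Throughout the text, $n\ge2$, $n_l\ge2$, and the points $p_\ell$ are pairwise distinct.

**Definition 1.** A placement is a *LED tree* if all paths from the root to the leaves have the same length. The set $\Omega(\mathcal H)\subset\mathbb R^{n(n_l-1)}$ of all LED trees of type $\mathcal H$ is the *feasible set*. We call $\mathcal H$ *feasible* if $\Omega(\mathcal H)\neq\emptyset$.

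The subject of [1] is minimization of the total length over $\Omega(\mathcal H)$, and its main result is the uniqueness of a regular stationary point. It also shows that $\Omega(\mathcal H)$ is a manifold near its regular points. The global shape of the set is illustrated there by planar examples with three or four leaves, in which it is empty, is disconnected or has a hole. A criterion for feasibility is not discussed, and sufficient conditions for connectedness are announced as work in progress. We are not aware of a later result on either matter.

Trees with leaves of equal depth also appear in circuit design as zero-skew trees [2, 3]. In the standard formulation, a wire may be longer than the distance between its ends, so every hierarchy can be realized. Connectedness has been studied for spaces of terminal sets with a given type of Steiner minimal tree [4] and for spaces of disjoint, possibly nested circles [5]. Neither setting has the equality constraints that define $\Omega(\mathcal H)$.

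## 2 LED chronograms as nested balls

A LED tree can be read as a history of species that move through a feature space at unit speed and reach the leaves at the same moment. An infeasible hanging type is then a genealogy that this model rules out. It is natural to ask which genealogies these are, and whether some data rule out none.

Let us consider an ancestor $v$ and its height $h_v$, the common length of the paths that lead from $v$ down to a leaf. The positions that its descendants could have reached fill the closed ball $B_v$ with centre $c_v$ and radius $h_v$. We will work with these balls instead of the vertices.

We write a ball as a pair $B=(c_B,h_B)$ and regard a point as a ball of radius zero. Then $A\subset B$ means $\|c_B-c_A\|\le h_B-h_A$. We say that $A$ *touches* $B$ if equality holds. Thus $A$ touches $B$ when it is contained in $B$ and meets $\partial B$. The case $A=B$ is included.

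**Definition 2.** A *nest* of type $\mathcal H$ is a family of balls $B_v$, one for each vertex, such that

1. for each leaf $\ell$, the ball $B_\ell$ is the point $p_\ell$, and it touches the ball of the parent of $\ell$;
2. the ball of each non-root inner vertex is contained in the ball of its parent.

The nest is *tight* if every non-root ball touches the ball of its parent. The space of all nests, with the topology given by centres and radii, is denoted by $\mathcal N$.

In a LED tree, the edge between $v$ and its parent $w$ has length $h_w-h_v$, so the balls form a tight nest. Conversely, in a tight nest the edge lengths along any path from the root to a leaf add up to $h_r$. Since heights depend continuously on the placement, we can identify $\Omega(\mathcal H)$ with the space of tight nests.

## 3 Overview of the results

Passing from tight nests to all nests relaxes the edges between inner vertices and keeps the edges at the leaves straight. This differs from the convex relaxation in [1], which relaxes all edges and is always solvable. Our relaxation is not convex in centres and radii, but it has a convex description in other variables. Moreover, every nest can be tightened. Together, these facts reduce feasibility to a second-order cone system with $(n+2)(n_l-1)$ unknowns (Proposition 5.3).

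In Sec. 6, we follow the topology through the tightening. Up to degree $n-2$, the only contribution comes from *locked* cherries, at which the path from the parent to a leaf can never be straight. If there are $k$ of them, then $\Omega(\mathcal H)$ has the homotopy groups of $(\mathbb S^{n-2})^k$ in these degrees (Proposition 6.3). This settles connectedness for all hanging types and shows that disconnectedness occurs only in the plane.

In Sec. 7, we prove that the leaf sets which rule out no hierarchy are exactly those lying on a sphere, and that their feasible sets are contractible. Sec. 8 shows that the range of degrees in Proposition 6.3 cannot be enlarged and that the homology of any finite complex appears in some feasible set. In Sec. 9, we return to the examples and the data of [1].

Several of our tools are classical. The representation of balls by points of Minkowski space comes from Laguerre geometry [6], and expressing containment by an inequality between quadratic polynomials is an instance of the S-procedure [7]. The topological argument rests on a theorem of Smale [8]. Other borrowed constructions are credited where they are used.

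## 4 Touching balls and their basic properties

**Notation 4.1.** On $\mathbb R^n\times\mathbb R$, let
$$q(c,h)=h^2-\|c\|^2,\qquad K=\{(c,h): h\ge\|c\|\}.$$
Then $A\subset B$ means $B-A\in K$, and $A$ touches $B$ when $B-A\in\partial K$. Both relations are invariant under translations and under the Lorentz transformations that preserve $K$.

**Lemma 4.1.** *If $A\subset B\subset P$ and $A$ touches $P$, then $B$ lies on the segment $AP$ in $\mathbb R^{n+1}$. In particular, $A$ touches $B$ and $B$ touches $P$.*

*Proof.* Equality must hold throughout
$$h_P-h_A=\|c_P-c_A\|\le\|c_P-c_B\|+\|c_B-c_A\|\le(h_P-h_B)+(h_B-h_A).\qquad\square$$

Let us fix the balls $A_1,A_2$ of the children of a vertex and the ball $P$ of its parent. The possible balls of the vertex itself are described by the sets
$$
\begin{aligned}
E(A_1,A_2)&=\{B: A_1\text{ and }A_2\text{ touch }B\},\\
D(A_1,A_2;P)&=\{B\in E(A_1,A_2): B\subset P\},\\
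S(A_1,A_2;P)&=\{B\in E(A_1,A_2): B\text{ touches }P\}.
\end{aligned}
$$

**Definition 3.** The triple $(A_1,A_2;P)$ is *admissible* if $q(A_1-A_2)\le0$ and $A_1,A_2\subset P$. It is *strict* if $q(A_1-A_2)<0$ and $A_1,A_2\subset\operatorname{int}P$.

Admissibility is a closed condition and strictness is an open one. If $q(A_1-A_2)>0$, then one of the two balls is contained in the other without touching it, and $E(A_1,A_2)$ is empty by Lemma 4.1. Hence $D$ can be non-empty only for admissible triples.

**Lemma 4.2.** *If $q(A_1-A_2)\le0$, then $E(A_1,A_2)$ is path connected and unbounded. For an admissible triple, the following hold.*

1. *The set $D$ is non-empty, compact and contractible.*
2. *If the triple is strict, then $S$ is homeomorphic to $\mathbb S^{n-2}$. These spheres form a locally trivial bundle over the space of strict triples.*
3. *If the triple is not strict, then $S$ is non-empty and $(n-2)$-connected. If in addition $q(A_1-A_2)<0$, it is a single point.*

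*Proof.* First, let $q(A_1-A_2)=0$, so that the triple is not strict. We may assume that $A_1$ touches $A_2$. If $A_1=A_2$, then $E=A_2+\partial K$. Otherwise, Lemma 4.1 shows that $E$ is the half-line starting at $A_2$ in the direction $A_2-A_1$. In both cases, $E$ is a union of half-lines starting at $A_2$. Each of them meets the convex set $P-K$ in a bounded initial segment, so $D$ is star-shaped. It is compact, being a closed set of balls inside $P$.

If $A_2$ touches $P$, then $S=D$ by Lemma 4.1. If it does not, then $A_2$ is an interior point of $P-K$, and each half-line contains exactly one point of $S$. The compact set $S$ is then a point or is homeomorphic to $\mathbb S^{n-1}$. In all these cases, it is $(n-2)$-connected.

Now let $q(A_1-A_2)<0$. Let us write points of $\mathbb R^{n+1}$ as $(x,y,h)\in\mathbb R\times\mathbb R^{n-1}\times\mathbb R$. After a translation and a Lorentz transformation, we have $A_1=(-\varepsilon,0,0)$ and $A_2=(\varepsilon,0,0)$ with $\varepsilon>0$. Then
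$$E=\left\{\left(0,y,\sqrt{\varepsilon^2+\|y\|^2}\right): y\in\mathbb R^{n-1}\right\},$$
which is connected and unbounded because $n\ge2$.

Admissibility of $P=(s,z,\eta)$ means $\eta\ge\sqrt{(\varepsilon+|s|)^2+\|z\|^2}$. A further Lorentz transformation fixing the $x$-axis therefore brings $P$ to the form $(s,0,\rho)$ with $\rho\ge\varepsilon+|s|$. This inequality is strict exactly when the triple is strict. The set $D$ is now given by
$$\sqrt{\varepsilon^2+\|y\|^2}+\sqrt{s^2+\|y\|^2}\le\rho,$$
and $S$ by the corresponding equality. The left-hand side is strictly increasing in $\|y\|$ and starts at $\varepsilon+|s|$. So for a strict triple, $D$ is a disc of dimension $n-1$ with boundary $S$. Otherwise, $D=S$ is a point.

Near a given strict triple, the transformations can be chosen continuously by Gram–Schmidt orthogonalization, and the radius of the disc varies continuously. This gives local triviality. $\square$

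When the children are two distinct points $p,p'$, the sphere $S$ has a natural parametrization. For $B=(c,h)\in S(p,p';P)$, let us project the vector
$$\frac{c-p}{\|c-p\|}+\frac{c-c_P}{\|c-c_P\|}\tag{1}$$
orthogonally onto $(p-p')^\perp$ and normalize the result. We call this unit vector the *bending direction* of $B$.

**Lemma 4.3.** *If $p,p'\in\operatorname{int}P$, then the bending direction is well defined and depends continuously on $(B,P)$. It maps $S(p,p';P)$ homeomorphically onto the unit sphere of $(p-p')^\perp$.*

*Proof.* The centres of the balls in $S$ are the points of the perpendicular bisector of $pp'$ that satisfy $\|c-p\|+\|c-c_P\|=h_P$. Since $\|p-c_P\|<h_P$, this equation defines a non-degenerate ellipsoid that avoids its foci and has outer normal (1).

By Lemma 4.2, the bisector meets the ellipsoid in more than one point, so it meets it transversally. The section is an ellipsoid within the bisector (a pair of points if $n=2$). The bending direction is its outer unit normal, and the Gauss map of an ellipsoid is a homeomorphism. $\square$

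## 5 A convex description of feasibility

We are going to tighten a nest one edge at a time, proceeding towards the root.

**Notation 5.1.** Let $v_1,\dots,v_m$, $m=n_l-2$, be the non-root inner vertices, listed so that children precede their parents.

- $\mathcal N_j$ is the set of nests in which the balls of $v_1,\dots,v_j$ touch the balls of their parents. Thus $\mathcal N_0=\mathcal N$ and $\mathcal N_m=\Omega(\mathcal H)$.
- The *triple at $v_j$* consists of the balls of the two children and of the parent of $v_j$.
- $Y_j$ is the set of families of balls, indexed by the vertices other than $v_j$, which have an admissible triple at $v_j$ and satisfy all the conditions defining $\mathcal N_{j-1}$ that do not involve $B_{v_j}$.
- $g_j\colon\mathcal N_{j-1}\to Y_j$ is the map that forgets $B_{v_j}$.

All the sets $\mathcal N_j$ and $Y_j$ are closed semialgebraic subsets of Euclidean spaces.

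**Lemma 5.1.** *The map $g_j$ and its restriction to $\mathcal N_j$ are proper surjections onto $Y_j$. Their fibres are, respectively, the sets $D$ and $S$ of the triple at $v_j$.*

*Proof.* Each child of $v_j$ is a leaf or precedes $v_j$ in the list. Hence the conditions that $\mathcal N_{j-1}$ imposes on $B_{v_j}$ say exactly that it belongs to $D$. Those imposed by $\mathcal N_j$ say that it belongs to $S$. Both sets are non-empty by Lemma 4.2. The maps are proper because their domains are closed and the forgotten ball lies inside the ball of its parent. $\square$

Given a nest, we can therefore replace $B_{v_1},\dots,B_{v_m}$ in turn by elements of the corresponding sets $S$. We leave a ball unchanged if it already belongs to $S$ when its turn comes. The outcome is a LED tree, and we call this procedure *tightening*.

It remains to decide whether a nest exists. To this end, let us assign to each inner vertex an unknown polynomial
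$$f_v(x)=a_v\|x\|^2-2b_v\cdot x+\gamma_v,\qquad a_v,\gamma_v\in\mathbb R,\ b_v\in\mathbb R^n,$$
and consider the system
$$
\begin{aligned}
&a_r=1,\\
&f_w(p_\ell)=0&&\text{for each leaf $\ell$ with parent $w$},\\
&f_v-f_w\ge0\ \text{ on }\mathbb R^n&&\text{for each inner vertex $v$ with parent $w$}.
\end{aligned}\tag{2}
$$
The first two lines are linear in the unknowns. A polynomial $a\|x\|^2-2b\cdot x+\gamma$ is non-negative exactly when $\|(2b,a-\gamma)\|\le a+\gamma$. So the last line consists of $n_l-2$ second-order cone constraints, and the solution set $Q$ of (2) is convex.

**Lemma 5.2.** *The formula $B_v=\{x:f_v(x)\le0\}$ defines a continuous map $Q\to\mathcal N$ that has a continuous right inverse. In particular, $\mathcal N$ is empty or contractible.*

*Proof.* Let us take a solution of (2). The leading coefficients do not decrease as we move away from the root, so $a_v\ge1$. Also, $f_v(p_\ell)\le0$ for every leaf $\ell$ below $v$. Hence $B_v$ is a non-empty ball, and it depends continuously on $f_v$. The last two lines of (2) give the two conditions of Definition 2.

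Conversely, let us take a nest. The ball of an inner vertex contains two distinct leaves, so $h_v>0$ and we can put
$$f_v(x)=h_r\left(\frac{\|x-c_v\|^2}{h_v}-h_v\right).$$
The first two lines of (2) clearly hold. If $B_v\subset B_w$, the triangle inequality and the Cauchy–Schwarz inequality give
$$\|x-c_w\|^2\le\big(\|x-c_v\|+h_w-h_v\big)^2\le h_w\left(\frac{\|x-c_v\|^2}{h_v}+h_w-h_v\right),$$
which means $f_w\le f_v$. We have constructed the right inverse, so $\mathcal N$ is homeomorphic to a retract of a convex set. $\square$

**Proposition 5.3.** *A hanging type is feasible if and only if the system (2) has a solution.*

*Proof.* By Lemma 5.2, the system is solvable exactly when a nest exists. Every LED tree is a nest, and every nest can be tightened. $\square$

**Corollary 5.4.**

1. *If the leaves lie in a subspace $\mathbb R^{n'}\subset\mathbb R^n$ with $n'\ge2$, then the type is feasible in $\mathbb R^n$ if and only if it is feasible in $\mathbb R^{n'}$.*
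2. *A tree gives a feasible type for all positions of its leaves if and only if the sibling of each leaf is a leaf.*

*Proof.* A solution of (2) can be restricted to $\mathbb R^{n'}$, and a LED tree in $\mathbb R^{n'}$ is also one in $\mathbb R^n$. This proves the first claim.

Suppose that the sibling of each leaf is a leaf. To the parent of two leaves, we assign the ball having them as the ends of a diameter. To all other inner vertices, we assign one sufficiently large ball. This is a nest. On the other hand, a leaf with an inner sibling $s$ must lie on the boundary of a ball containing $B_s$. It therefore cannot be placed at the midpoint of two leaves below $s$. $\square$

**Remark 5.1.** Proposition 5.3 is exact and needs no general position assumption. It does not by itself give an exact polynomial-time test in the bit model, since we know of no such test for general second-order cone systems.

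## 6 Connectedness of the feasible set

In this section, $\mathcal H$ is a feasible type and $d=n-2$.

### 6.1 Locked cherries

Let $v$ be a cherry with parent $w$ and with leaves at $p,p'$. In any LED tree,
$$\|c_w-p\|\le\|c_w-c_v\|+\|c_v-p\|=h_w.$$
So $p\in\partial B_w$ exactly when the path from $w$ to $p$ is straight.

**Definition 4.** The cherry $v$ is *locked* if $p,p'\in\operatorname{int}B_w$ in every LED tree of type $\mathcal H$.

**Lemma 6.1.** *If $v$ is locked, then $p,p'\in\operatorname{int}B_w$ in every nest. Consequently, $v$ is locked if and only if (2) has no solution with $f_w(p)=0$ and no solution with $f_w(p')=0$.*

*Proof.* Suppose that some nest has $p\in\partial B_w$. We will find a tight nest with the same property. If $w=r$, we just tighten, since this does not change the ball of the root.

Otherwise, let $P$ be the ball of the parent of $w$ and let $s$ be the sibling of $v$. We remove $B_v$ for a moment and move $B_w$ as follows.

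- If $s$ is an inner vertex, we enlarge $B_w$ by homotheties centred at $p$.
- If $s$ is a leaf, we consider the points $c$ with $\|c-p_s\|=\|c-p\|\ge\|c-p'\|$. They form the intersection of a hyperplane with a closed half-space. This set contains $c_w$ and, as $n\ge2$, also a half-line starting at $c_w$. We move the centre along this half-line and use the radius $\|c-p\|$.

In both cases, the moving ball contains $p'$, has $p$ on its boundary and keeps the relation to $B_s$ required in a nest. The motion is unbounded, so there is a first moment when the ball touches $P$. We stop there and choose a new ball $B_v\in D(p,p';B_w)$ by Lemma 4.2.

We have obtained a nest in which $B_w$ touches $P$. Tightening does not change $P$ before it reaches $w$, and so it never changes $B_w$. Thus $v$ is not locked. The second statement follows from Lemma 5.2. $\square$

Let $k$ be the number of locked cherries. Each of them has a bending direction in every LED tree. Together, these directions define the continuous *bending map*
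$$\Phi\colon\Omega(\mathcal H)\to(\mathbb S^{d})^k.$$
For $k=0$, the target is a point.

### 6.2 Maps with spherical fibres

We say that a map is *bijective up to degree $d$* if it induces a bijection on path components and isomorphisms on $\pi_i$, $1\le i\le d$, for all base points.

Let $g\colon X\to Y$ be a proper continuous semialgebraic surjection between closed semialgebraic sets. Semialgebraic sets can be triangulated compatibly with given semialgebraic subsets [9]. Hence $X$, $Y$ and the fibres $X_y=g^{-1}(y)$ are locally contractible, and each fibre is a deformation retract of a neighbourhood in $X$. In this setting, Smale's theorem [8], applied to each component, reads as follows.

> *If all fibres of $g$ are $\kappa$-connected, $\kappa\ge0$, then $g$ is bijective up to degree $\kappa$ and surjective on $\pi_{\kappa+1}$. In particular, if the fibres are contractible, $g$ is a weak homotopy equivalence.*

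For fibres $\mathbb S^d$, this stops one degree short of what we need. The next lemma gains that degree when the sphere degenerates somewhere.

**Lemma 6.2.** *Let $g$ be as above. Suppose that $g$ is a locally trivial bundle with fibre $\mathbb S^d$ over an open set $Y^\circ\subset Y$, that all other fibres are $d$-connected, and that each component of $Y$ has a point outside $Y^\circ$. If $d\ge2$, suppose also that $Y$ is $(d-1)$-connected. Then $g$ is bijective up to degree $d$.*

*Proof.* We may assume that $Y$ is connected. Let us call $y\in Y$ *good* if every map $\mathbb S^d\to X_y$ is null-homotopic in $X$.

The set of good points is open. Indeed, if $U$ is a neighbourhood that deformation retracts onto $X_y$, then by properness $U$ contains all nearby fibres. The remaining points lie in $Y^\circ$, and they also form an open set, since the inclusions of nearby fibres of a bundle are homotopic. The points outside $Y^\circ$ are good. As $Y$ is connected, all its points are good.

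Let $d=0$. Each fibre lies in one component of $X$. The images of the finitely many components of $X$ are then disjoint closed sets covering $Y$. Hence $X$ is connected.

For $d\ge1$, Smale's theorem with $\kappa=d-1$ leaves only the injectivity on $\pi_d$ to be proved.

Let $d=1$. The universal covering $\widetilde X\to X$ is trivial over each fibre, and thus over $g^{-1}(V)$ for all sufficiently small open sets $V\subset Y$. The transition functions of these trivializations are locally constant, so they are constant on the connected fibres. Since $g$ is a closed map, they descend to locally constant functions on the overlaps in $Y$. Therefore $\widetilde X$ is the pullback of a covering of $Y$. A loop whose image in $Y$ is null-homotopic then lifts to a loop in $\widetilde X$, and so it is null-homotopic.

Let $d\ge2$. The spaces $X$, $Y$ and all fibres are $(d-1)$-connected, so the Hurewicz theorem identifies their groups $\pi_d$ with $H_d$. Put $G=H_d(X)$, and let $\iota\in H^d(X;G)=\operatorname{Hom}(G,G)$ be the identity. Since all points are good, $\iota$ vanishes on every fibre. The Leray spectral sequence [10] gives an exact sequence
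$$H^d(Y;G)\to H^d(X;G)\to H^0(Y;R^dg_*G),$$
and by properness the stalks of $R^dg_*G$ are the groups $H^d(X_y;G)$. Hence $\iota$ comes from $Y$. This provides a left inverse of $g_*\colon H_d(X)\to H_d(Y)$. $\square$

### 6.3 Homotopy groups of the feasible set

**Proposition 6.3.** *Let $\mathcal H$ be a feasible hanging type in $\mathbb R^n$ with $k$ locked cherries. Then the bending map $\Phi\colon\Omega(\mathcal H)\to(\mathbb S^{n-2})^k$ is bijective up to degree $n-2$. In particular:*

1. *For $n=2$, the feasible set has exactly $2^k$ components. Two LED trees lie in the same component if and only if each locked cherry has the same bending direction in both.*
2. *For $n\ge3$, the feasible set is $(n-3)$-connected, hence path connected, and $\pi_{n-2}(\Omega(\mathcal H))\cong\mathbb Z^k$.*

*Proof.* In Notation 5.1, let us list the locked cherries first. By Lemma 6.1, the map $\Phi$ is then defined on all of $\mathcal N_k$. We prove by induction on $j=k,\dots,m$ that its restriction to $\mathcal N_j$ is bijective up to degree $d$.

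For $j=k$, let $Y$ be the image of $\mathcal N$ under the proper map that forgets the balls of all locked cherries. No two cherries are adjacent, so the fibres are products of sets $D$ and are contractible. By Smale's theorem and Lemma 5.2, $Y$ is contractible. By Lemmas 6.1 and 4.3, the forgetting map and $\Phi$ together give a continuous bijection
$$\mathcal N_k\to Y\times(\mathbb S^d)^k.$$
It is proper, so it is a homeomorphism. This settles the case $j=k$.

Now let $j>k$. The map $g_j\colon\mathcal N_{j-1}\to Y_j$ has contractible fibres and is a weak homotopy equivalence. It suffices to show that its restriction to $\mathcal N_j$ is bijective up to degree $d$, since the inclusion $\mathcal N_j\subset\mathcal N_{j-1}$ then has the same property.

We apply Lemma 6.2, where $Y_j^\circ$ is the set on which the triple at $v_j$ is strict. The assumptions on the fibres hold by Lemmas 4.2 and 5.1. For $d\ge2$, the space $Y_j$ is $(d-1)$-connected by the induction hypothesis. It remains to find a point outside $Y_j^\circ$ in each component of $Y_j$.

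First, let $v_j$ be a cherry. It is not locked, so some LED tree has a non-strict triple at $v_j$. By Lemma 4.3, we can replace the balls of the locked cherries so that $\Phi$ takes any prescribed value. The nest stays tight, and the triple at $v_j$ does not change. By the induction hypothesis, the nests obtained in this way meet every component of $\mathcal N_{j-1}$. Their images thus meet every component of $Y_j$.

Second, let $v_j$ have an inner child $u$, and let us start at any point of $Y_j^\circ$. Only two conditions defining $Y_j$ involve $B_u$: it must be touched by the balls $C_1,C_2$ of the children of $u$, and the triple at $v_j$ must be admissible. The set $E(C_1,C_2)$ is path connected and unbounded. So, keeping all other balls fixed, we can move $B_u$ within this set until it is no longer contained in the ball of the parent of $v_j$. There is a first moment when the triple at $v_j$ is not strict. Up to and including this moment, the triple is admissible. We have therefore joined the starting point, within $Y_j$, to a point outside $Y_j^\circ$. $\square$

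The number of components in the plane can be exponentially large, and we can find its exact maximum.

**Corollary 6.4.** *The largest number of components of a planar feasible set with $n_l$ leaves is $2^{\lfloor n_l/2\rfloor-1}$.*

*Proof.* For $n_l=2$, there are no cherries. For $n_l\ge3$, there are at most $\lfloor n_l/2\rfloor$ of them, and we claim that at least one is not locked. Let $v$ be an inner vertex separated from the root by the largest number of edges. It is a cherry, and its sibling $s$ is a leaf or a cherry.

In any nest, let us shrink the ball of their parent by homotheties. We centre them at $p_s$ if $s$ is a leaf, and at the centre of the ball otherwise. We stop when a leaf of $v$, or of the cherry $s$, first lies on the boundary. After choosing new balls for these cherries by Lemma 4.2, we have a nest again. Lemma 6.1 now proves the claim.

To attain the bound, put $k=\lfloor n_l/2\rfloor-1$ and take the sibling pairs $\pm(k+1)e_1,\pm ke_1,\dots,\pm e_1$. Starting with the first pair, we join each further pair to the tree built so far by a new root. This type is feasible by Corollary 5.4. The last $k$ pairs are interior to every ball containing the first pair, so their cherries are locked. If $n_l$ is odd, we choose a nest and attach one more leaf, outside its root ball, to a new root. A concentric ball with this leaf on its boundary extends the nest. $\square$

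**Remark 6.1.** The length of a tree is a coercive function of the placement, so it has a minimizer on each component of $\Omega(\mathcal H)$. The planar problem studied in [1] can thus have exponentially many local minimizers. This is consistent with the uniqueness result of [1], which concerns regular points only.

## 7 Leaves on a sphere

If the leaves lie on a sphere, we get a LED tree of any type by placing all inner vertices at its centre. Let us call this tree the *star*. We will deform all other LED trees into the star at once. Up to a change of parameter, the deformation is the conformal flow of a double cone in Minkowski space, known from the work of Hislop and Longo [11].

**Proposition 7.1.** *For a set of leaves in $\mathbb R^n$, the following statements are equivalent.*

1. *The leaves lie on a sphere.*
2. *Every hanging type with these leaves is feasible.*
3. *Every hanging type with these leaves has a non-empty contractible feasible set.*

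*Proof.* Clearly, 3 implies 2.

To prove that 2 implies 1, suppose that the leaves lie on no sphere. Then no affine function agrees with $\|x\|^2$ at all the leaves. By linear algebra, there are numbers $\alpha_\ell$ such that
$$\sum_\ell\alpha_\ell=0,\qquad\sum_\ell\alpha_\ell p_\ell=0,\qquad\sum_\ell\alpha_\ell\|p_\ell\|^2=1.\tag{3}$$
Let us build any tree on the leaves with $\alpha_\ell>0$ and call its root $v$. We attach the other leaves one at a time, each as a child of a new root.

Suppose that this type has a nest, and put $f(x)=\|x-c_v\|^2-h_v^2$. The leaves with $\alpha_\ell>0$ lie in $B_v$, so $f(p_\ell)\le0$. Every other leaf lies on the boundary of a ball containing $B_v$, so $f(p_\ell)\ge0$. Thus $\sum\alpha_\ell f(p_\ell)\le0$, whereas (3) says that this sum is 1. The type is therefore infeasible.

To prove that 1 implies 3, we may assume that $\|p_\ell\|=1$ for all $\ell$. For a ball $B=(c,h)$ and $t\in[0,1]$, put
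$$\Delta_t(B)=(1+th)^2-t^2\|c\|^2,\qquad G_t(B)=\frac{\big((1-t^2)c,\ (h+t)(1+th)-t\|c\|^2\big)}{\Delta_t(B)}.$$
The map $G_0$ is the identity. For a leaf and $t<1$, we have $\Delta_t=1-t^2$, and $G_t$ fixes the leaf.

The ball of an inner vertex contains the midpoint of two leaves, which has norm less than 1. Hence $\|c\|<1+h$, and $\Delta_t(B)>0$ for all $t\in[0,1]$. For such a ball, $G_t(B)$ is continuous in $(t,B)$ up to and including $t=1$, and $G_1(B)$ is the unit ball.

It remains to check that $G_t$ takes tight nests to tight nests for $0<t<1$. With $X=(tc,1+th)$ and $\sigma(c,h)=(c,-h)$, we have $q(X)=\Delta_t(B)$ and
$$G_t(B)=\left(0,\frac1t\right)+\frac{1-t^2}{t}\,\sigma\!\left(\frac{X}{q(X)}\right).$$
The inversion $X\mapsto X/q(X)$ is injective and satisfies
$$q\left(\frac X{q(X)}-\frac{X'}{q(X')}\right)=\frac{q(X-X')}{q(X)\,q(X')}.$$
Consequently, $G_t$ is injective and
$$q\big(G_t(B)-G_t(A)\big)=\frac{(1-t^2)^2\,q(B-A)}{\Delta_t(A)\,\Delta_t(B)}.$$

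Let $A$ and $B$ be the balls of a vertex and of its parent in a tight nest. If $A=B$, their images coincide. Otherwise, $G_t(B)-G_t(A)$ is a non-zero vector on which $q$ vanishes, for every $t\in[0,1)$. It belongs to $\partial K$ at $t=0$, and by continuity it stays there. So all touching relations are preserved. The radii remain non-negative, because they vanish at the leaves and do not decrease towards the root.

Applying $G_t$ to the balls of all inner vertices thus contracts $\Omega(\mathcal H)$ to the star. $\square$

## 8 Comparison of the feasible set with moment-angle spaces

Proposition 6.3 might suggest that a non-empty feasible set always has the homotopy type of a product of spheres. We now show that this is far from true.

Let $n\ge3$ and $d=n-2$, and write $\mathbb R^n=\mathbb R^2\times\mathbb R^d$. We take the leaves $\pm e_1$, $\pm e_2$ and further pairs $p_i,p_i'$, $i=1,\dots,M$. Let $w_0$ be the parent of $e_1$ and $-e_1$. For $1\le i\le M$, let $w_i$ be the parent of $w_{i-1}$ and of the cherry with leaves $p_i,p_i'$. Finally, let $w_{M+1}$ be the parent of $w_M$ and $e_2$, and let the root be the parent of $w_{M+1}$ and $-e_2$.

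For $y\in\mathbb R^d$, let $P_y$ be the ball with centre $(0,y)$ and radius $\sqrt{1+\|y\|^2}$. We put
$$Y=\{y: p_i,p_i'\in P_y\text{ for all }i\},\qquad F_i=\{y\in Y: p_i\in\partial P_y\text{ or }p_i'\in\partial P_y\}.$$
Let $Z$ be the quotient of $Y\times(\mathbb S^d)^M$ in which the $i$-th spherical coordinate is forgotten over the points of $F_i$.

When the sets $F_i$ are the facets of a simple polytope $Y$, this is the moment-angle construction of Davis and Januszkiewicz [12], with spheres in place of circles. The homology decomposition used below, and the torsion it produces, are known for such spaces [13, 14]. What we add is that they occur as feasible sets.

**Lemma 8.1.** *For the type described above, $\Omega(\mathcal H)$ is homeomorphic to $[0,\infty)\times Z$.*

*Proof.* Let $(c,h)$ be one of the balls $B_{w_0},\dots,B_{w_{M+1}}$ of a nest, and put $f(x)=\|x-c\|^2-h^2$. As in the previous proof, $f(\pm e_1)\le0$ and $f(\pm e_2)\ge0$. But
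$$f(e_1)+f(-e_1)=f(e_2)+f(-e_2).$$
So all four values vanish, and the ball is one of the balls $P_y$. Distinct nested balls share at most one boundary point, so $y$ is the same for all the vertices $w_i$.

A tight nest is therefore given by a point $y\in Y$, by balls $B_i\in S(p_i,p_i';P_y)$ for the cherries, and by a root ball. The root ball is an image of $P_y$ under a homothety with centre $-e_2$ and ratio at least 1. This ratio accounts for the factor $[0,\infty)$.

If $y\in F_i$, the ball $B_i$ is unique by Lemma 4.2. Otherwise, it is determined by its bending direction, which is arbitrary. We get a map from $Y\times(\mathbb S^d)^M$ onto the space of the data $(y,B_1,\dots,B_M)$, and it makes exactly the identifications defining $Z$.

Along a convergent sequence of arguments, the balls $B_i$ stay bounded. Each of their limit points belongs to the limiting set $S$ and, if the limit $y$ is not in $F_i$, has the limiting bending direction. The limit point is thus unique, and the map is continuous. It is also proper, so it is a quotient map. $\square$

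**Proposition 8.2.**

1. *For each $n\ge3$, there is a type with six leaves and no locked cherry whose feasible set is homotopy equivalent to $\mathbb S^{n-1}$.*
2. *For each non-empty finite simplicial complex $L$, there are a hanging type $\mathcal H$ in some dimension and an integer $\mu$ such that $\widetilde H_i(L;\mathbb Z)$ is a direct summand of $H_{i+\mu}(\Omega(\mathcal H);\mathbb Z)$ for all $i$.*

*Proof.* For a unit vector $\nu\in\mathbb R^d$ and $s>0$, we have
$$(0,s\nu)\in P_y\iff y\cdot\nu\ge\frac{s^2-1}{2s},\tag{4}$$
and equality corresponds to the boundary of $P_y$.

For the first claim, take $M=1$ and $p_1=-p_1'=(0,\nu/2)$. Then $Y$ is the slab $|y\cdot\nu|\le3/4$ and $F_1$ is its boundary. Hence $Z$ is the product of $\mathbb R^{d-1}$ with the suspension of $\mathbb S^d$, which is $\mathbb S^{n-1}$. Since $\pi_{n-2}(Z)=0$, no cherry is locked.

For the second claim, note that the right-hand side of (4) takes all real values as $s$ varies. The points of the open unit disc in $\mathbb R^2\times\{0\}$ are interior to every $P_y$, and we choose the $p_i'$ among them. A suitable choice of the $p_i$ then makes $Y$ any prescribed $d$-dimensional polytope, with facets $F_1,\dots,F_M$.

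For $J\subset\{1,\dots,M\}$, put $F_J=\bigcup_{i\in J}F_i$. Let us divide $Y$ into its faces and each sphere into a point and a $d$-cell. The cellular chain complex of $Y\times(\mathbb S^d)^M$ is the direct sum, over all $J$, of copies of the complex of $Y$ shifted by $d|J|$. Passing to $Z$ kills, in the summand of $J$, exactly the faces contained in $F_J$. Therefore
$$H_i(Z)\cong\bigoplus_J H_{i-d|J|}(Y,F_J).\tag{5}$$

Now let us choose $d$ so that $L$ is a subcomplex of the boundary of a $d$-simplex, and let $Y$ be the $d$-dimensional permutohedron. Its facets correspond to the non-empty proper faces of the simplex. Several facets intersect exactly when the corresponding faces form a chain. If $J$ corresponds to the faces of $L$, the nerve of $(F_i)_{i\in J}$ is the barycentric subdivision of $L$. By the nerve theorem, $F_J$ is homotopy equivalent to $L$, and so $H_{i+1}(Y,F_J)\cong\widetilde H_i(L)$. The claim follows from (5) with $\mu=d|J|+1$. $\square$

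The first part shows that Proposition 6.3 does not extend to degree $n-1$ for any $n\ge3$. For $n=2$, the same is shown by the connected feasible set with a hole found in [1].

## 9 Examples

### 9.1 Small trees and paired leaves

The infeasible type in [1] has two sibling leaves $A,B$ with parent $X$, and a third leaf $C$ between them that is attached to the root. In the system (2), the strictly convex function $f_X$ vanishes at $A$ and $B$, so it is negative at $C$. This contradicts $f_X(C)\ge f_r(C)=0$.

If the sibling of each leaf is a leaf, we can count the locked cherries without solving (2). A cherry with parent $w$ is then locked exactly when neither of its leaves is a vertex of the convex hull of the leaves below $w$.

Indeed, a leaf that is not such a vertex is interior to every ball containing the hull. A vertex of the hull, on the other hand, lies on the boundary of some ball $P$ containing the hull. We assign $P$ to $w$ and to all inner vertices below $w$ except the cherries, whose balls we choose inside $P$ by Lemma 4.2. The nest is completed as in Corollary 5.4, and Lemma 6.1 applies.

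This accounts for the four planar examples with two cherries in [1]. In the first one, one pair of leaves lies between the other two leaves, so $k=1$ and there are two components. In the remaining three, each pair contains a vertex of the convex hull, so $k=0$ and the feasible set is connected.

### 9.2 Languages in a feature space

In the experiments of [1], each coordinate of a language records the presence of one cognate group. Its value is either zero or a positive weight that depends only on the coordinate. The languages are therefore vertices of a rectangular box, and they lie on its circumscribed sphere. They still lie on a sphere after being moved isometrically to a space of lower dimension.

Proposition 7.1 thus applies to all data of this kind in which no two languages coincide. Every hierarchy of the languages has a LED chronogram, and any two chronograms of the same hierarchy can be deformed into each other through LED trees. In particular, the failures of the initial construction reported in [1] cannot be caused by an empty feasible set. It also follows that, for these data, the assumption of constant speed alone excludes no genealogy. A choice between genealogies has to rest on a further criterion, such as the length of the tree.
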